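# Privacy Leakage in Correlated Data: Short Proofs of Three Bounds for Bayesian Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private (DP) mechanism can reveal more than its privacy parameter suggests when records depend on one another. Bayesian differential privacy (BDP) measures this larger leakage. Lange, Guerra-Balboa, Parra-Arnau and Strufe bounded it for small correlated groups, for Gaussian data and for Markov chains. Their proofs for the last two models take several pages each.

We prove all three bounds from the definitions. The Markov chain bound $\varepsilon+4\ln\gamma$ follows by summing one inequality between path probabilities, and it needs no stationarity assumption. The Gaussian bound follows from one translation of the density and the triangle inequality. Both arguments also give smaller constants. An example shows that the restriction on target values made in the original Gaussian proof is necessary.

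## 1. Introduction

*Differential privacy* [4] limits the effect of changing one record while all others stay fixed. When records are correlated, the other records also carry information about the target, and an adversary can learn more than this limit suggests [6]. *Bayesian differential privacy* [11] accounts for this by letting the adversary know any subset of the records and averaging over the rest.

To reuse DP mechanisms on correlated data, one must convert a DP guarantee into a BDP guarantee. Lange et al. [7] give three such conversions: the *general bound*, the *Gaussian bound* and the *Markov chain bound*. They call the last their main result. For the two structured models, most of their work goes into describing the distribution of the unknown records given an arbitrary set of known ones.

This description can be avoided. A conditional probability is a quotient of two sums or integrals of the joint law, and in both models the joint law has a simple formula. When two such quotients are compared directly, the terms that are hard to compute cancel.

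Our contributions are the following:

- We prove the Markov chain bound in one paragraph, with no auxiliary lemma and for every initial distribution (Theorem 6.1). The same paragraph gives a smaller constant, which vanishes for independent records.
- We prove the Gaussian bound without formulas for conditional Gaussians and without eigenvalue estimates (Theorems 5.2 and 5.3). For weak correlation, the proof gives the optimal constant.
- We show that the Gaussian bound must be read as it is proved in [7], for target values whose distance is at most the length of the clipping interval. It is false for unrestricted target values (Example 5.5).

Sections 2 and 3 cover earlier work and definitions. Sections 4, 5 and 6 treat the three models, and their proofs are independent of one another. Section 7 compares the constants numerically, and Section 8 concludes.

## 2. Related Work

The closest work is that of Lange et al. [7], to whom the three bounds are due. We know of no other proof of their Gaussian or Markov chain bound with the stated constants. Their Markov argument establishes a two-sided Markov property for arbitrary conditioning sets, estimates the stationary distribution, bounds ratios of multi-step transition probabilities, and combines these facts through Bayes' rule. We use none of these steps. Their Gaussian argument translates the conditional distribution and estimates the translation with Gershgorin's theorem and spectral norms. We keep their translation, but verify and estimate it more directly.

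Song et al. [9] introduced two general techniques for correlated data: transporting one conditional law onto another, and bounding the *max-influence* of a record on other records. Zhao, Zhang and Poor [13] use max-influence to convert DP into BDP. As applied in [12, Theorem 1], their conversion costs four times the influence of a record on its Markov blanket, which is $8\ln\gamma$ for an interior record of a stationary symmetric binary chain. Bai et al. [1] convert DP into Pufferfish privacy through influence curves. These frameworks cover more models than we do, but they leave the influence to be estimated for each model.

Ghosh and Kleinberg [5] write leakage as a quotient of sums of the joint law and cross-multiply, as we do in Section 6. They then apply the FKG inequality to positively affiliated binary data. Yang et al. [11] and Li et al. [8] compute the leakage of Laplace mechanisms for linear queries under Gaussian models.

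Our remaining ingredients are classical, and we prove what we use. Section 4 combines group privacy [4] with an averaging step that appears in [8, Remark 1] and in [7]. Identity (2) is the finite-dimensional Cameron–Martin formula. The estimate of $\|\lambda\|_1$ in Section 5 is the usual argument for diagonally dominant matrices [10]. The quantity $\ln\kappa$ in Section 6 is Birkhoff's projective diameter [2].

## 3. Background

A database is a vector $\mathbf x\in\mathcal X^n$, drawn as the value of a random vector $\mathbf X$. We write $[n]=\{1,\dots,n\}$, and $\mathbf x_K$ for the coordinates in $K\subseteq[n]$. For a randomized mechanism $\mathcal M$ and a measurable set $S$ of outputs, put
$$f(\mathbf x)=\Pr[\mathcal M(\mathbf x)\in S].$$

### 3.1. Differential and Metric Privacy

**Definition 3.1** ([3, 4]). The mechanism $\mathcal M$ is *$\varepsilon$-DP* if $f(\mathbf x)\le e^{\varepsilon}f(\mathbf x')$ for every $S$ and all $\mathbf x,\mathbf x'$ that differ in at most one record. When $\mathcal X=\mathbb R$, it is *$\varepsilon\ell_1$-private* if $f(\mathbf x)\le e^{\varepsilon\|\mathbf x-\mathbf x'\|_1}f(\mathbf x')$ for every $S$ and all $\mathbf x,\mathbf x'$.

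Suppose that changing one record changes a real query by at most $\Delta$. The *Laplace mechanism* adds Laplace noise of scale $\Delta/\varepsilon$ to the query and is $\varepsilon$-DP [4]. Its error exceeds $\alpha=(\Delta/\varepsilon)\ln(1/\beta)$ with probability $\beta$. We measure accuracy by $\alpha$ at fixed $\beta$.

### 3.2. Bayesian Differential Privacy

An adversary targets an index $i$ and knows the values $\mathbf x_K$ on a set $K\subseteq[n]\setminus\{i\}$. The remaining indices form the unknown set $U$. With $i,K,\mathbf x_K$ and $S$ fixed, define
$$F(a)=\Pr[\mathcal M(\mathbf X)\in S\mid \mathbf X_K=\mathbf x_K,\ X_i=a].$$

**Definition 3.2** ([11]). The *leakage* $\mathrm{BDPL}(\mathcal M)$ is the least $c\ge0$ such that $F(a)\le e^cF(b)$ for all $i,K,\mathbf x_K,S$ and all target values $a,b$. The mechanism is *$\varepsilon$-BDP* if its leakage is at most $\varepsilon$. For real records, $\mathrm{BDPL}(\mathcal M;M)$ is defined in the same way using only pairs with $|a-b|\le M$.

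For discrete data, only conditioning events of positive probability are considered.

Write $(a,z)$ for the database with $\mathbf x_K$ on $K$, the value $a$ at $i$, and the values $z$ on $U$. If $\mathbf X$ has mass function $p$, then
$$F(a)=\frac{\sum_z f(a,z)\,p(a,z)}{\sum_z p(a,z)}.\tag{1}$$
For a density $p$, the sums become integrals. If $U$ is empty, each consists of a single term.

## 4. Small Groups of Correlated Records

We begin with the model that restricts only how many records can depend on one another.

**Definition 4.1** ([7]). The vector $\mathbf X$ has *at most $m$ correlated variables* if $[n]$ can be partitioned into blocks of size at most $m$ such that, for each block $C$, the vectors $\mathbf X_C$ and $\mathbf X_{[n]\setminus C}$ are independent.

### 4.1. From DP to BDP

**Theorem 4.2 (General Bound).** *If $\mathbf X$ has at most $m$ correlated variables, then every $\varepsilon$-DP mechanism is $m\varepsilon$-BDP.*

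*Proof.* Let $C$ be the block containing $i$. Given $\mathbf X_K=\mathbf x_K$ and $X_i=a$, the records outside $C$ remain independent of $\mathbf X_C$, and their law $\nu$ does not depend on $a$. For $y\in\mathcal X^C$, let $g(y)$ be the mean of $f$ when the records in $C$ equal $y$ and the others are drawn from $\nu$. Changing the records of $C$ one at a time gives $g(y)\le e^{m\varepsilon}g(y')$ for all $y,y'$. Both $F(a)$ and $F(b)$ are averages of $g$, so
$$F(a)\le\sup g\le e^{m\varepsilon}\inf g\le e^{m\varepsilon}F(b).\qquad\square$$

### 4.2. Accuracy

The Laplace mechanism with DP parameter $\varepsilon/m$ is therefore $\varepsilon$-BDP, with $m$ times the error of the $\varepsilon$-DP version. The next two models allow smaller factors.

## 5. Gaussian Correlation Model

We use the same hypotheses as [7].

**Definition 5.1.** The vector $\mathbf X\sim\mathcal N(\mu,\Sigma)$ is *$(m,\rho)$-limited*, where $\rho\in[0,1]$, if

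- it has at most $m$ correlated variables,
- $\Sigma=\sigma^2R$, where $\sigma>0$ and $R$ is positive definite with unit diagonal, and
- $|R_{jl}|\le\rho$ for all $j\ne l$, with $(m-2)\rho<1$.

For these parameters, set
$$h=1+\frac{m^2\rho}{4\,(1-(m-2)\rho)}.$$
This is the factor $\frac{m^2}{4(1/\rho-m+2)}+1$ of [7], written so that $\rho=0$ is allowed.

### 5.1. From Metric Privacy to Bayesian Metric Privacy

We look for a direction that moves the target, fixes the known records, and changes the density by a factor that does not involve the unknown records. That factor then cancels in (1).

**Theorem 5.2.** *If $\mathbf X$ is $(m,\rho)$-limited and $\mathcal M$ is $\varepsilon\ell_1$-private, then for all $i,K,\mathbf x_K,S$ and all $a,b\in\mathbb R$,*
$$F(b)\le e^{h\varepsilon|b-a|}F(a).$$

*Proof.* Let $C$ be the block containing $i$. Put $T=(K\cap C)\cup\{i\}$, $k=|K\cap C|$ and $u=|U\cap C|$, so that $k+u\le m-1$. The principal submatrix of $R$ on $T$ is positive definite and hence invertible. So there is a vector $\lambda$ supported on $T$ such that $v=R\lambda$ equals $1$ at $i$ and $0$ on $K\cap C$. Different blocks are uncorrelated, so $v$ also vanishes outside $C$, and hence on all of $K$.

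Put $t=b-a$. Since $\Sigma^{-1}v=\lambda/\sigma^2$, expanding the exponent of the Gaussian density gives
$$p(\mathbf x+tv)=p(\mathbf x)\exp\!\Big(-\frac{t\,\lambda^{\top}(\mathbf x-\mu)}{\sigma^2}-\frac{t^2\lambda^{\top}v}{2\sigma^2}\Big).\tag{2}$$
At $\mathbf x=(a,z)$ we have $\mathbf x+tv=(b,z+tv_U)$, and the exponential factor does not depend on $z$ because $\lambda_U=0$. Substituting $z+tv_U$ for $z$ in formula (1) for $F(b)$ and cancelling this factor, we obtain
$$F(b)=\frac{\int f\big((a,z)+tv\big)\,p(a,z)\,dz}{\int p(a,z)\,dz}\le e^{\varepsilon|t|\,\|v\|_1}F(a).$$

It remains to show that $\|v\|_1\le h$. If $u=0$, then $\|v\|_1=1$. Otherwise $k\le m-2$, so $k\rho<1$. From $v=R\lambda$ we have, for every $j$,
$$|v_j-\lambda_j|\le\rho\sum_{l\ne j}|\lambda_l|.$$
Summing over the $k+1$ indices $j\in T$ gives $\|\lambda\|_1\le1+k\rho\|\lambda\|_1$. Summing over the $u$ indices $j\in U\cap C$ gives $\|v\|_1\le1+u\rho\|\lambda\|_1$. Therefore
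$$\|v\|_1\le1+\frac{u\rho}{1-k\rho}\le h,\tag{3}$$
where the last step uses $u\le m-1\le m^2/4$ and $k\le m-2$. $\square$

The proof uses only that $f$ is nonnegative and satisfies the metric privacy inequality. It therefore applies equally when $f(\mathbf x)$ is the output density at a fixed point, which is the formulation in [7].

### 5.2. From DP to BDP

Let $I$ be a closed interval of length $M$. The *clipped mechanism* $\mathcal M_I$ replaces each record by the nearest point of $I$ and then runs $\mathcal M$. If $\mathcal M$ is $\varepsilon\ell_1$-private, then $\mathcal M_I$ is $M\varepsilon$-DP, since a clipped record can change by at most $M$.

**Theorem 5.3 (Gaussian Bound).** *If $\mathbf X$ is $(m,\rho)$-limited and $\mathcal M$ is $\varepsilon\ell_1$-private, then*
$$\mathrm{BDPL}(\mathcal M_I;M)\le hM\varepsilon.$$

*Proof.* Clipping does not increase $\ell_1$ distances, so $\mathcal M_I$ is $\varepsilon\ell_1$-private. Apply Theorem 5.2 with $|b-a|\le M$. $\square$

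**Remark 5.4.** By (3), both theorems hold with $m-1$ in place of $m^2/4$ in the definition of $h$. If $(m-1)\rho\le1$, then $u\le m-1-k\le(m-1)(1-k\rho)$, so they hold with $h$ replaced by $1+(m-1)\rho$.

Lange et al. state their conclusion as "$hM\varepsilon$-BDP", and their proof takes the supremum over target values at distance at most $M$. Theorem 5.3 is thus the statement they prove. The next example shows that this restriction cannot be dropped, and that the factor $1+(m-1)\rho$ is optimal.

**Example 5.5.** Let $n=m\ge2$ and $\mu=0$, and let all pairwise correlations equal $\rho\in(0,1)$, with $(m-2)\rho<1$. Let $\mathcal M$ release the sum of the records plus Laplace noise of scale $1/\varepsilon$. This mechanism is $\varepsilon\ell_1$-private. Take $I=[-1,1]$, so that $M=2$, and $S=[m,\infty)$. Writing $\bar x_j$ for the clipped records, the mechanism $\mathcal M_I$ has
$$f(\mathbf x)=\tfrac12\exp\Big(\varepsilon\sum_j\bar x_j-\varepsilon m\Big).$$
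Take $i=1$ and $K=\varnothing$. Given $X_1=a$, the other records are $\rho a+\sigma Z_j$, where the law of the Gaussian vector $Z$ depends on neither $a$ nor $\sigma$. By bounded convergence,
$$\lim_{\sigma\to0}\ln\frac{F(1)}{F(-1)}=\big(1+(m-1)\rho\big)M\varepsilon,
\qquad
\lim_{a\to\infty}\ln\frac{F(a)}{F(-a)}=mM\varepsilon.$$
The first limit matches Remark 5.4. The second holds for every $\sigma$ and shows that the unrestricted leakage reaches the general bound. For $m=2$ and $\rho=1/2$, that leakage is $2M\varepsilon$, whereas $hM\varepsilon=\frac32M\varepsilon$.

### 5.3. Accuracy

Adding Laplace noise of scale $hM/\varepsilon$ to the clipped sum gives leakage at most $\varepsilon$ for target values at distance at most $M$. The error is $h$ times that of the $\varepsilon$-DP mechanism. When $(m-1)\rho\le1$, the factor $1+(m-1)\rho$ suffices.

## 6. Markov Chain Correlation

Let $\mathcal X$ be finite, and let $\mathbf X$ be a Markov chain with initial distribution $w$ and transition matrix $P$. This means that
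$$p(\mathbf x)=w_{x_1}P_{x_1x_2}P_{x_2x_3}\cdots P_{x_{n-1}x_n}.\tag{4}$$
Lange et al. assume that all entries of $P$ are positive and that $wP=w$. We need only the first assumption.

### 6.1. From DP to BDP

Take two paths and exchange their states at time $i$. Each path has at most two transitions that involve this time, so at most four transitions change. This accounts for the constant $4$.

**Theorem 6.1 (Markov Chain Bound).** *Suppose that all entries of $P$ are positive, and let*
$$\gamma=\frac{\max_{x,y}P_{xy}}{\min_{x,y}P_{xy}}.$$
*Then, for every initial distribution, every $\varepsilon$-DP mechanism is $(\varepsilon+4\ln\gamma)$-BDP.*

*Proof.* For all $z,z'\in\mathcal X^U$,
$$p(a,z)\,p(b,z')\le\gamma^4\,p(b,z)\,p(a,z').\tag{5}$$
Indeed, when the two products are expanded by (4), they contain the same two entries of $w$ and the same factors for all transitions that do not involve time $i$. What remains is an equal number of entries of $P$ on each side, at most four, and any two entries have ratio at most $\gamma$. Multiply (5) by the DP inequality $f(a,z)\le e^{\varepsilon}f(b,z)$ and sum over $z$ and $z'$:
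$$\Big(\sum_z f(a,z)p(a,z)\Big)\Big(\sum_{z'}p(b,z')\Big)\le e^{\varepsilon}\gamma^4\Big(\sum_z f(b,z)p(b,z)\Big)\Big(\sum_{z'}p(a,z')\Big).$$
By (1), this says that $F(a)\le e^{\varepsilon}\gamma^4F(b)$. $\square$

Grouping the four remaining entries in pairs improves the constant.

**Corollary 6.2.** *Under the same hypotheses, every $\varepsilon$-DP mechanism is $(\varepsilon+2\ln\kappa)$-BDP, where*
$$\kappa=\max_{x,x',y,y'}\frac{P_{xy}P_{x'y'}}{P_{xy'}P_{x'y}}\le\gamma^2.$$

*Proof.* Let $x,y$ be the states of $(a,z)$ at times $i-1$ and $i+1$, and let $x',y'$ be those of $(b,z')$. The factors that remain in the proof of (5) have ratio
$$\frac{P_{xa}P_{x'b}}{P_{xb}P_{x'a}}\cdot\frac{P_{ay}P_{by'}}{P_{ay'}P_{by}}\le\kappa^2.$$
The first fraction is absent if $i=1$ and the second if $i=n$, which is harmless because $\kappa\ge1$. So (5), and the rest of the proof, hold with $\kappa^2$ in place of $\gamma^4$. $\square$

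If all rows of $P$ are equal, then the records are independent and $\kappa=1$. The corollary then gives $\varepsilon$-BDP, however large $\gamma$ is.

### 6.2. Accuracy

For $\varepsilon>2\ln\kappa$, the Laplace mechanism with DP parameter $\varepsilon-2\ln\kappa$ is $\varepsilon$-BDP. Its error exceeds that of the $\varepsilon$-DP mechanism by the factor $\varepsilon/(\varepsilon-2\ln\kappa)$, for every chain length. This is at most the factor $\varepsilon/(\varepsilon-4\ln\gamma)$ of [7] whenever the latter applies.

## 7. Utility Comparison

We evaluate the constants on some of the correlation coefficients and transition matrices printed in [7]. No new experiments were run. For Gaussian data, the table compares the error factors $h$ and $1+(m-1)\rho$. For Markov data, it compares the additive leakages $4\ln\gamma$ and $2\ln\kappa$, with the rows of $P$ separated by a semicolon.

| Database | Parameters | Bound of [7] | Refined bound |
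|---|---|---|---|
| Galton | $m=3,\ \rho=0.275$ | 1.85 | 1.55 |
| SyntheticIQ | $m=2,\ \rho=0.45$ | 1.45 | 1.45 |
| Activity | $P=(0.882,\,0.117;\ 0.305,\,0.695)$ | 8.08 | 5.69 |
| Electricity, 80 kWh | $P=(0.818,\,0.182;\ 0.371,\,0.629)$ | 6.01 | 4.06 |
| Electricity, 90 kWh | $P=(0.894,\,0.106;\ 0.478,\,0.522)$ | 8.53 | 4.44 |

For $m=2$ the Gaussian factors coincide, and Example 5.5 shows that the original factor was already optimal.

## 8. Conclusion

We have given self-contained proofs of the three leakage bounds of Lange et al. For Markov chains, it suffices to exchange the target state between two paths and sum. For Gaussian data, it suffices to translate the density in a direction whose effect cancels on conditioning. These arguments also remove the stationarity assumption, reduce the additive Markov term to $2\ln\kappa$, and give the optimal Gaussian factor when $(m-1)\rho\le1$. We have not determined the optimal Gaussian factor for stronger correlation, or the optimal leakage bound for a given transition matrix.
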